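# Sharp limits for recursive Bernstein distribution estimators, and the role of negative stepsizes

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions le gain, en erreur quadratique moyenne intégrée, de l'estimateur récursif de Bernstein sur la fonction de répartition empirique. Pour une fonction de répartition non uniforme de classe $C^2$, des pas déterministes dans $[0,1]$ et des ordres déterministes, la limite inférieure du rapport entre ce gain et le gain optimal de Vitale vaut au plus $(3/4)^{2/3}$. Avec des pas déterministes de signe quelconque, le meilleur gain garanti sur une boule de $C^s$, $s\ge2$ entier, est d'ordre exact $n^{-(s+2)/(s+1)}$.

**Mots clés:** Fonction de répartition; Approximation stochastique; Polynôme de Bernstein; Borne inférieure.

**Abstract.** We study how much the recursive Bernstein estimator can gain over the empirical distribution function in Mean Integrated Squared Error. For a non-uniform $C^2$ distribution function, any nonrandom stepsizes in $[0,1]$ and any nonrandom orders, the ratio of this gain to the optimal gain of Vitale's estimator has lower limit at most $(3/4)^{2/3}$. The constant is attained. If the orders are computed from past observations, the same bound holds on a dense $G_\delta$ set of distribution functions. With nonrandom orders and nonrandom stepsizes of either sign, the best gain guaranteed over a $C^s$ ball, for an integer $s\ge2$, has exact order $n^{-(s+2)/(s+1)}$. One explicit tuning, with a vanishing proportion of negative stepsizes, eventually dominates Vitale's estimator at every non-uniform $C^3$ distribution function.

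**Key words:** Distribution estimation; Stochastic approximation; Bernstein polynomial; Lower bound.

## 1 Introduction

Let $X_1,X_2,\ldots$ be i.i.d. on $[0,1]$, with distribution function $F$, density $f$ and empirical distribution function $\hat F_n$. For an integer $m\ge1$, write

$$B_mg(x)=\sum_{j=0}^m g(j/m)\,b_j(m,x),\qquad b_j(m,x)=\binom mjx^j(1-x)^{m-j},\qquad Z_m(y)=B_m\mathbb I_{[y,1]}.$$

Using the scheme of Robbins and Monro (1951), Jmaei and Slaoui (n.d.) introduced the estimator

$$F_0=0,\qquad F_n=(1-\gamma_n)F_{n-1}+\gamma_nZ_{m_n}(X_n),\tag{1}$$

with stepsizes $(\gamma_n)$ and orders $(m_n)$ (see also Jmaei et al. (2017)). Its nonrecursive competitor is Vitale's estimator $B_m\hat F_n$ (Vitale (1975), Babu et al. (2002)). At its best order, the latter improves on the Mean Integrated Squared Error ($MISE$) of $\hat F_n$ by

$$K(F)\,n^{-4/3}+o(n^{-4/3}),\tag{2}$$

with $K(F)$ defined in Section 2 (Leblanc (2012), with a constant corrected by Ouimet (2021)).

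Jmaei and Slaoui treat regularly varying sequences. They report that (1) can dominate Vitale's estimator, and they propose a plug-in choice of the order as future work. However, among the stepsizes $\gamma_0/n$, their expansion matches the leading term of Vitale's $MISE$ only for $\gamma_0=1$. It then gives the fraction $(3/4)^{2/3}\approx0.825$ of (2). Losses of this kind are familiar for recursive kernel density estimators (Hall and Patil (1994), Mokkadem et al. (2009)).

This paper asks what (1) can achieve when no regularity is imposed on the two sequences. Irregular choices matter, since giving bounded orders to a proportion $n^{-2/3}$ of the observations already changes the leading bias. We prove an inequality for Bernstein polynomials which shows that such steps cannot reduce that bias when their weights are nonnegative. It leads to the sharp bound $(3/4)^{2/3}$. Rare negative stepsizes do break this bound, and we find the exact rate that they allow.

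Bias cancellation by combining several orders goes back to Butzer (1953). Leblanc (2010) and Slaoui and Jmaei (2019) use it for densities, by giving every observation a signed combination of kernels. Here the recursion (1) is unchanged: each observation receives one order, and the cancellation takes place between different observations.

## 2 Assumptions and Notations

We use the following assumptions.

(A1) $F\in C^2[0,1]$ is a distribution function with $F(0)=0$ and $F(1)=1$, other than the uniform one.

(A2) $(\gamma_n)$ is a nonrandom sequence in $[0,1]$.

(A3) $(m_n)$ is a nonrandom sequence of positive integers.

(A3′) Each $m_n$ is a measurable function of $X_1,\ldots,X_{n-1}$ with positive integer values.

*Definition* 1. For an integer $s\ge2$ and $M>0$, $\mathcal C(s,M)$ is the set of distribution functions $F\in C^s[0,1]$ with $F(0)=0$, $F(1)=1$ and $\|F^{(i)}\|_\infty\le M$ for $2\le i\le s$.

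The inner product and norm of $L^2[0,1]$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We set

$$\varphi(x)=x(1-x),\qquad b=\tfrac12\varphi F'',\qquad D_mg=B_mg-g,$$

$$C_1=\int_0^1F(1-F),\qquad C_2=\int_0^1f\sqrt{\varphi/\pi},\qquad C_3=\|b\|^2,\qquad K(F)=\frac34\,\frac{C_2^{4/3}}{(4C_3)^{1/3}}.$$

The $MISE$ of $\hat F_n$ equals $C_1/n$. The *gain* of $F_n$ and, under (A1), its ratio to Vitale's gain are

$$G_n(F)=\frac{C_1}n-\mathbb E\|F_n-F\|^2,\qquad R_n(F)=\frac{n^{4/3}G_n(F)}{K(F)}.$$

With $\Pi_n=\prod_{j\le n}(1-\gamma_j)$ and $w_k=w_{n,k}=\gamma_k\prod_{k<j\le n}(1-\gamma_j)$, we have

$$F_n=\sum_{k=1}^nw_kZ_{m_k}(X_k),\qquad\sum_{k=1}^nw_k=1-\Pi_n.$$

We write $S_x$ for a Binomial$(m,x)$ variable divided by $m$, so that $B_mg(x)=\mathbb Eg(S_x)$. For $g\in C^2[0,1]$, it is classical (Lorentz (1986)) that $B_mg\to g$ in $C^2$, and that

$$\|D_mg\|_\infty\le\frac{\|g''\|_\infty}{8m},\qquad mD_mg\to\tfrac12\varphi g''\ \text{ uniformly}.\tag{3}$$

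The positive constants $c$, $C$ and $C_\varepsilon$ may change from line to line.

## 3 Main Results

We begin with the inequality behind the first two theorems. At every order, the Bernstein bias makes an acute angle with its limiting direction.

*Proposition* 1. If $g\in C^2[0,1]$ is not affine, then for every $m\ge1$,

$$\int_0^1x(1-x)\,g''(x)\,[B_mg(x)-g(x)]\,dx>0.$$

*Theorem* 1 (Nonrandom orders). Let Assumptions (A1)–(A3) hold.

1. We have $\liminf_{n\to\infty}R_n(F)\le(3/4)^{2/3}$.
2. If $\gamma_n=1/n$ and $m_n=\lceil(24C_3n/C_2)^{2/3}\rceil$, then $R_n(F)\to(3/4)^{2/3}$.
3. If $\gamma_1=1$, then $\limsup_{n\to\infty}R_n(F)\le1$. This remains true when the stepsizes and orders are chosen anew for each final sample size.

Part 2 is the case $\gamma_0=1$ of the corollary of Jmaei and Slaoui, with the corrected $C_2$. Part 1 shows that under (A1)–(A3) no tuning dominates Vitale's estimator for all large $n$, even when the tuning uses knowledge of $F$. The next theorem covers plug-in rules based on past observations.

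*Theorem* 2 (Data-driven orders). Fix sequences satisfying (A2) and (A3′), and give the set of functions satisfying (A1) the $C^2$ topology. Then

$$\liminf_{n\to\infty}R_n(F)\le(3/4)^{2/3}$$

for all $F$ in a dense $G_\delta$ subset.

We now drop (A2).

*Theorem* 3 (Stepsizes of either sign). Let $s\ge2$ be an integer and $M>0$. There are constants $c,C,n_0>0$, depending only on $s$ and $M$, with the following properties.

1. For $n\ge n_0$, all nonrandom real stepsizes and all nonrandom orders, possibly depending on $n$,
$$\inf_{F\in\mathcal C(s,M)}G_n(F)\le C\,n^{-(s+2)/(s+1)}.$$
2. There is one pair of nonrandom sequences, with $\gamma_n=O(1/n)$, such that for all $n\ge n_0$,
$$\inf_{F\in\mathcal C(s,M)}G_n(F)\ge c\,n^{-(s+2)/(s+1)}.$$

The sequences in part 2 are built in consecutive blocks. Let $r=\lfloor s/2\rfloor$, and take integers $L_i\ge\ell_i\ge1$ with $\ell_i\to\infty$. Block $i$ begins with $L_i$ *ordinary* steps, each of weight $1$ and order $L_i\ell_i$. It ends with $r$ *corrective* steps of orders $\ell_i,2\ell_i,\ldots,r\ell_i$, whose weights solve the Vandermonde system

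$$\sum_{p=1}^r\omega_{i,p}\,p^{-h}=-L_i^{1-h},\qquad h=1,\ldots,r.\tag{4}$$

We have $\sum_p|\omega_{i,p}|\le\Omega_r$ for a constant $\Omega_r$, and we require $L_i>\Omega_r$. Let $\omega_n$ be the weight of step $n$, and $\sigma_n=\omega_1+\cdots+\omega_n>0$. We take

$$\gamma_n=\frac{\omega_n}{\sigma_n},\qquad\text{so that}\qquad F_n=\frac1{\sigma_n}\sum_{k=1}^n\omega_kZ_{m_k}(X_k).\tag{5}$$

For $r=1$, each block ends with a single step of weight $-1$, and $\Omega_1=1$.

*Corollary* 1 (Domination of Vitale's estimator).

1. Take $r=1$, $\ell_i=\lceil i^{1/3}\rceil$ and $L_i=\lceil i^{1/2}\rceil+1$. Then $n|\gamma_n|\to1$, and $O(n^{2/3})$ of the first $n$ stepsizes are negative. For every $F\in C^3[0,1]$ satisfying (A1), $\liminf n^{-1/18}R_n(F)>0$.
2. For every $F$ satisfying (A1) and every $\rho>0$, some tuning of the form (5) with $r=1$ has $\liminf R_n(F)\ge\rho$.

With negative stepsizes, $F_n$ need not be monotone. Projecting it in $L^2$ onto the nondecreasing $[0,1]$-valued functions cannot increase its error.

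## 4 Proofs

### 4.1 Proof of Proposition 1

Put $h=\varphi g''$ and $\Phi(x)=\int_0^xh$. Since $\mathbb ES_x=x$, Taylor's formula gives

$$D_mg(x)=\int_x^1\mathbb E(S_x-y)_+\,g''(y)\,dy+\int_0^x\mathbb E(y-S_x)_+\,g''(y)\,dy.$$

Accordingly $\langle h,D_mg\rangle=J_++J_-$. Replacing $g$ by $g(1-\cdot)$ exchanges the two terms, so it suffices to prove $J_+>0$.

For absolutely continuous $\chi$,

$$(B_m\chi)'(z)=\int_0^1p(z,t)\chi'(t)\,dt,\qquad p(z,t)=m\,b_{\lfloor mt\rfloor}(m-1,z).$$

Taking $\chi=(\cdot-y)_+$, we obtain

$$\frac{\mathbb E(S_x-y)_+}{\varphi(y)}=\int_0^xq_z(y)\,dz,\qquad q_z(y)=\frac1y\cdot\frac1{1-y}\int_y^1p(z,t)\,dt.$$

Let $0<z<1$. The ratio $b_j(m-1,z)/b_{j-1}(m-1,z)=(m-j)z/(j(1-z))$ is less than $1$ when $j/m>z$. Hence $p(z,\cdot)$ is nonincreasing on $[z,1)$. So is its average over $[y,1]$ as a function of $y$, and therefore so is $q_z$. Moreover $q_z(1-)=mz^{m-1}$.

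Since $q_z|h|\le\|g''\|_\infty$, Fubini's theorem applies. An integration by parts in $y$ then gives

$$J_+=\int_0^1\!\!\int_z^1q_z(y)\,h(y)\,[\Phi(y)-\Phi(z)]\,dy\,dz\ \ge\ \frac m2\int_0^1z^{m-1}[\Phi(1)-\Phi(z)]^2\,dz.$$

The last integral is positive because $h\not\equiv0$. ∎

### 4.2 Three lemmas

The first lemma is the known variance expansion. We include a proof because we need its uniformity.

*Lemma* 1. Uniformly over $F\in\mathcal C(2,M)$,

$$v(m):=\mathbb E\|Z_m(X_1)-B_mF\|^2=C_1-C_2m^{-1/2}+o(m^{-1/2}).$$

*Proof.* Let $S_x'$ be an independent copy of $S_x$. The second moment of $Z_m(X_1)$ at $x$ is

$$\mathbb EF(S_x\wedge S_x')=F(x)-\tfrac12f(x)\,\mathbb E|S_x-S_x'|+O(1/m).$$

By the central limit theorem, $\frac12\sqrt m\,\mathbb E|S_x-S_x'|\to\sqrt{\varphi(x)/\pi}$ boundedly. We conclude using $f\le1+M$ and $(B_mF)^2=F^2+O(1/m)$. ∎

Assume (A2) for the next two lemmas. Given numbers $u_k\ge0$, put

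$$a_n=\sum_{k\le n}w_{n,k}u_k,\qquad t_n=\sum_{k\le n}w_{n,k}u_k^2,\qquad\text{so that } a_n^2\le t_n.$$

*Lemma* 2. Let $\Sigma$ and $u_k,v_k\ge0$ possibly depend on $n$, with $\Sigma$ bounded away from $0$ and $\infty$. Suppose that, for fixed $\alpha$ and $C$,

$$|\Sigma-v_k|\le Cu_k,\qquad\Sigma-v_k\le\alpha u_k+Cu_k^2.\tag{6}$$

Set $H_n=\Sigma/n-\sum_kw_k^2v_k$.

1. We have $nH_n\le\alpha a_n+O(t_n+\Pi_n)$.
2. If $t_n+\Pi_n\to0$ and $\liminf nH_n\ge0$, then
$$\sum_{k\le n}|w_{n,k}-1/n|\to0.\tag{7}$$

*Proof.* Expanding the squares gives the identity

$$nH_n+n\sum_k\Big(w_k\sqrt{v_k}-\frac{\sqrt\Sigma}n\Big)^2=\sum_kw_k\Big[\Sigma-v_k+(\sqrt\Sigma-\sqrt{v_k})^2\Big]+2\Sigma\Pi_n.$$

As $|\sqrt\Sigma-\sqrt{v_k}|=O(u_k)$, part 1 follows. Under the hypotheses of part 2, the second term on the left tends to $0$. By Cauchy–Schwarz, $\sum_k|w_k\sqrt{v_k}-\sqrt\Sigma/n|\to0$. Also $\sum_kw_k|\sqrt{v_k}-\sqrt\Sigma|=O(a_n)\to0$, and (7) follows. ∎

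*Lemma* 3. Assume (7).

1. We have $\Pi_n=O(n^{-3/4})$.
2. Let $\alpha,\alpha'>0$ and $\mu>(3/4)^{2/3}\cdot\frac34\alpha^{4/3}(4\alpha')^{-1/3}$. There is $\tau>1$ such that, for all large $N$ and every nonnegative sequence $(u_k)$, some $n\in[N,\tau N]$ satisfies
$$\alpha a_n/n-\alpha't_n^2<\mu n^{-4/3}.$$

*Proof.* By (7), for $n'>n\to\infty$,

$$\pi_{n,n'}:=\prod_{n<j\le n'}(1-\gamma_j)=1-\sum_{n<k\le n'}w_{n',k}=\frac n{n'}+o(1).$$

Thus $\Pi_{2n}\le2^{-3/4}\Pi_n$ for large $n$. Since $\Pi_n$ is nonincreasing, part 1 follows.

For part 2, rescaling $(u_k)$ reduces the problem to $\alpha=4/3$ and $\alpha'=1/3$. Put $y=6^{-1/3}$, so that $\mu>(3/4)^{2/3}=3y/2$. Define

$$A_n=n^{1/3}a_n,\qquad T_n=n^{2/3}t_n,\qquad V_n=2yA_n-T_n.$$

Suppose that $\frac43A_n-\frac13T_n^2\ge\mu$ throughout $[N,\tau N]$. Since $A_n^2\le T_n$, we have $A_n\le2$, $T_n\le3$ and $|V_n|\le3$ there.

Fix $\eta\in(0,1/2)$, and let $n'=\lceil n/(1-\eta)\rceil$ and $z=y(n')^{-1/3}$. The inequality $2zu-u^2\le z^2$ gives

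$$2za_{n'}-t_{n'}\le\pi_{n,n'}(2za_n-t_n)+(1-\pi_{n,n'})z^2.$$

We multiply by $(n')^{2/3}$. With error terms uniform in $(u_k)$,

$$\begin{aligned}V_{n'}&\le2y(1-\eta)^{2/3}A_n-(1-\eta)^{1/3}T_n+\eta y^2+o(1)\\&=V_n+\eta\big[y^2-\tfrac43yA_n+\tfrac13T_n\big]+O(\eta^2)+o(1).\end{aligned}$$

The bracket is at most

$$y^2-y\mu+\tfrac13(T_n-yT_n^2)\le y^2-y\mu+\frac1{12y}=-y\Big(\mu-\frac{3y}2\Big)<0.$$

For small fixed $\eta$ and large $N$, each passage from $n$ to $n'\le2n$ therefore lowers $V$ by at least some $\delta>0$ that depends only on $\mu$. With $\tau=2^{\lceil7/\delta\rceil}$, this contradicts $|V_n|\le3$. ∎

### 4.3 Proof of Theorem 1

Let $\beta(m)=\langle b,D_mF\rangle/C_3$. By (3), $m\beta(m)\to1$. By Proposition 1, every $\beta(m)$ is positive. Hence

$$c/m\le\beta(m)\le C/m\qquad\text{for all }m\ge1.\tag{8}$$

Fix a small $\varepsilon>0$, and take $u_k=\sqrt{\beta(m_k)}$, $v_k=v(m_k)$ and $\Sigma=C_1$. Then (6) holds with $\alpha=C_2+\varepsilon$. Indeed, Lemma 1 covers large orders, and by (8) the term $Cu_k^2$ covers the finitely many others.

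We have $G_n=H_n-\|\mathbb EF_n-F\|^2$ and

$$\langle\mathbb EF_n-F,b\rangle=C_3t_n-\Pi_n\langle F,b\rangle.\tag{9}$$

By Cauchy–Schwarz, $\|\mathbb EF_n-F\|^2\ge(1-\varepsilon)C_3t_n^2-C_\varepsilon\Pi_n^2$. Lemma 2 then gives

$$G_n\le(C_2+\varepsilon)\frac{a_n}n-(1-2\varepsilon)C_3t_n^2+C_\varepsilon(\Pi_n^2+n^{-2}),\tag{10}$$

where $C_\varepsilon$ depends only on $F$ and $\varepsilon$.

*Part 1.* Suppose that $R_n\ge\rho>(3/4)^{2/3}$ for all large $n$. Then $H_n\ge0$ and $\mathbb E\|F_n-F\|^2\le C_1/n$. Since $F_n\le1-\Pi_n$ and $F$ is continuous with $F(1)=1$, we must have $\Pi_n\to0$. By (9), $t_n\to0$.

Lemma 2 now yields (7), and so $\Pi_n^2=O(n^{-3/2})$. For small $\varepsilon$, (10) contradicts part 2 of Lemma 3.

*Part 2.* Put $z=(C_2/(24C_3))^{1/3}$, so that $m_k^{-1/2}\sim zk^{-1/3}$. By Lemma 1 and (3),

$$n^{4/3}G_n\to\tfrac32C_2z-9C_3z^4=\tfrac98C_2z=(3/4)^{2/3}K(F).$$

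*Part 3.* Here $\Pi_n=0$. In (10), use $t_n^2\ge a_n^4$, maximize over $a_n$, and let $\varepsilon\to0$. ∎

### 4.4 Proof of Theorem 2

The functions satisfying (A1) form an open subset of a complete metric space, hence a Baire space. Each $R_n$ is continuous there, since the loss is bounded and the law of the sample is continuous in total variation.

It therefore suffices to show that, for $\rho>(3/4)^{2/3}$ and any $n_1$, the closed set $\{F:R_n(F)\ge\rho\text{ for all }n\ge n_1\}$ has empty interior. Suppose that it contains a nonempty open set $U$.

*Step 1: a parametric family.* Since $B_mF\to F$ in $C^2$, the set $U$ contains a polynomial $F^*$, of degree $d\ge2$ say. From now on $b$, $\beta$, $C_2$ and $C_3$ refer to $F^*$.

Let $\mathcal P$ be the space of polynomials of degree at most $d$. It contains $b$ and is preserved by every $B_m$. Let $e_0,\ldots,e_d$ be an orthonormal basis of $\mathcal P$. Let $P$ and $Q$ be the orthogonal projections onto $\mathcal P$ and $\mathcal P^\perp$.

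Put $\psi_i(y)=\int_y^1e_i$, and let $F_\theta$ have density proportional to $(F^*)'\exp(\sum_i\theta_i\psi_i)$. For $|\theta|\le1$, using (3) and (8),

$$\|F_\theta-F^*\|_{C^2}\le C|\theta|,\qquad\|D_m(F_\theta-F^*)\|\le C|\theta|\,\beta(m).\tag{11}$$

Define

$$\Sigma_\theta=\mathbb E_\theta\|Q(\mathbb I_{[X_1,1]}-F_\theta)\|^2,\qquad v^\theta(m)=\mathbb E_\theta\|Q(Z_m(X_1)-B_mF_\theta)\|^2.$$

The function $\Sigma_\theta$ is continuous. Also $\Sigma_0>0$, since the indicator of a proper subinterval is not a polynomial.

For $y>0$, $Z_m(y)$ is the Beta$(j,m+1-j)$ distribution function with $j=\lceil my\rceil$. This law has mean within $1/m$ of $y$ and variance at most $1/m$. Hence $\langle Z_m(y),e_i\rangle=\psi_i(y)+O(1/m)$ uniformly in $y$. Subtracting the variances of these $d+1$ coordinates in Lemma 1 gives, uniformly in $|\theta|\le1$,

$$v^\theta(m)=\Sigma_\theta-C_2(F_\theta)m^{-1/2}+o(m^{-1/2}).\tag{12}$$

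*Step 2: first bounds on the weights.* At $\theta=0$, the bias is

$$\sum_kw_k\,\mathbb E_0D_{m_k}F^*-\Pi_nF^*.$$

It lies in $\mathcal P$, has norm $O(n^{-1/2})$, and equals $-\Pi_n$ at $x=1$. Norms on $\mathcal P$ are equivalent, so $\Pi_n=O(n^{-1/2})$. Taking the inner product with $b$ then gives $\sum_kw_k\mathbb E_0\beta(m_k)=O(n^{-1/2})$.

Choose $m^*$ such that $v^0(m)\ge\Sigma_0/2$ for $m\ge m^*$. By (8), the indices $k$ with $\mathbb P_0(m_k<m^*)\ge1/2$ have total weight $O(n^{-1/2})$. For the other indices, $\mathbb E_0v^0(m_k)\ge\Sigma_0/4$. Orthogonality of martingale differences gives

$$\sum_kw_k^2\,\mathbb E_0v^0(m_k)=\mathbb E_0\|Q(F_n-F^*)\|^2=O(1/n).$$

Combining the two groups of indices,

$$\sum_kw_k^2=O(1/n).\tag{13}$$

*Step 3: a prior.* Let $\theta=N^{-1/4}\vartheta$, where $\vartheta$ has density proportional to $(1-|\vartheta|^2)_+^3$. This density has finite Fisher information, and $F_\theta\in U$ for large $N$. Now $\mathbb E$ denotes expectation over both $\theta$ and the sample. We fix $\tau\ge1$ and consider $n\in[N,\tau N]$, allowing constants to depend on $\tau$.

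Take $u_k^2=\mathbb E\beta(m_k)$, $v_k=\mathbb Ev^\theta(m_k)$ and $\Sigma=\mathbb E\Sigma_\theta$. By (8), (12) and Jensen's inequality, (6) holds with $\alpha=C_2+\varepsilon$ for large $N$. By (11),

$$\mathbb E\langle F_n-F_\theta,b\rangle=C_3t_n\big(1+O(N^{-1/4})\big)+O(\Pi_n).\tag{14}$$

The left side is $O(n^{-1/2})$, so $t_n=O(n^{-1/2})$. We split $\mathbb EG_n(F_\theta)=G^P+G^Q$, where

$$G^P=\mathbb E\|P(\hat F_n-F_\theta)\|^2-\mathbb E\|P(F_n-F_\theta)\|^2$$

and $G^Q$ is defined in the same way.

*Step 4: the term $G^P$.* We use the integration by parts behind the van Trees inequality (see Gill and Levit (1995)). The statistic $Y=P(F_n-\hat F_n)$ is bounded and does not involve $\theta$. The score of the sample for $\theta_i$ is exactly $n\langle\hat F_n-F_\theta,e_i\rangle$. If $p_N$ is the prior density, it follows that

$$\big|\mathbb E\langle Y,\hat F_n-F_\theta\rangle\big|=\frac1n\Big|\sum_i\mathbb E\big[\langle Y,e_i\rangle\,\partial_i\log p_N(\theta)\big]\Big|\le Cn^{-3/4}(\mathbb E\|Y\|^2)^{1/2}.$$

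Therefore

$$G^P=-\mathbb E\|Y\|^2-2\mathbb E\langle Y,\hat F_n-F_\theta\rangle\le-(1-\varepsilon)\mathbb E\|Y\|^2+C_\varepsilon n^{-3/2}.\tag{15}$$

Moreover $\mathbb E\langle Y,b\rangle$ equals the left side of (14). So, for large $N$,

$$\mathbb E\|Y\|^2\ge(1-\varepsilon)C_3t_n^2-C_\varepsilon\Pi_n^2.\tag{16}$$

*Step 5: the term $G^Q$.* Write $Q(F_n-F_\theta)=\zeta+\Delta$, where

$$\zeta=\sum_kw_kQ\big(Z_{m_k}(X_k)-B_{m_k}F_\theta\big).$$

Since $QF^*=QD_mF^*=0$, (11) gives $\|\Delta\|\le CN^{-1/4}\big(\sum_kw_k\beta(m_k)+\Pi_n\big)$.

Given $\theta$, the terms of $\zeta$ are martingale differences of norm at most $w_k$. Hence $\mathbb E\|\zeta\|^2=\sum_kw_k^2v_k$. For such Hilbert-valued martingales, Pinelis (1994, Theorem 3.5) gives

$$\mathbb P(\|\zeta\|>x)\le2\exp\Big(-\frac{x^2}{2\sum_kw_k^2}\Big).$$

We take $x=n^{-9/20}$ and use (13). As $\zeta$ and $\Delta$ are bounded,

$$G^Q\le H_n+2\mathbb E\big[\|\zeta\|\|\Delta\|\big]\le H_n+Cn^{-7/10}(t_n+\Pi_n)+O(n^{-2}).\tag{17}$$

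*Step 6: the contradiction.* First take $n=N$. By (15) and (17),

$$0\le\mathbb EG_n(F_\theta)\le H_n+O(n^{-6/5}).$$

Lemma 2 yields (7), which concerns the stepsizes alone, and so $\Pi_n=O(n^{-3/4})$. Combining (15)–(17) with part 1 of Lemma 2, we get for all $n\in[N,\tau N]$

$$\mathbb EG_n(F_\theta)\le(C_2+\varepsilon)\frac{a_n}n-(1-3\varepsilon)C_3t_n^2+O(n^{-7/5}).$$

The left side is at least $(\rho-o(1))K(F^*)n^{-4/3}$. Choose $\varepsilon$ so small that part 2 of Lemma 3 applies with $\alpha=C_2+\varepsilon$, $\alpha'=(1-3\varepsilon)C_3$ and some $\mu<\rho K(F^*)$. Taking $\tau$ from that lemma and letting $N\to\infty$ gives a contradiction. ∎

### 4.5 Proof of Theorem 3, part 1

The argument applies to arbitrary real weights $w_k$. Let $j>2s$ be a large integer. Put $T(x)=\cos\big((j-2s)\arccos(2x-1)\big)$ and $g=\varphi^sT$. The polynomial $g$ has degree $j$ and leading coefficient $\pm2^{2j-4s-1}$.

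Bernstein's inequality states that $\|\sqrt\varphi\,\chi'\|_\infty\le j\|\chi\|_\infty$ for polynomials $\chi$ of degree at most $j$. Together with the identity

$$\varphi^{p+1}T^{(p+1)}=\varphi\,(\varphi^pT^{(p)})'-p\varphi'\varphi^pT^{(p)},$$

it gives $\|\varphi^pT^{(p)}\|_\infty\le Cj^p$ for $p\le s$, by induction. By Leibniz's rule, $\|g^{(i)}\|_\infty\le Cj^i$ for $i\le s$. For a small $c_0=c_0(s,M)$, the functions

$$F^\pm(x)=x\pm c_0j^{-s}g(x)$$

thus belong to $\mathcal C(s,M)$ and have densities at least $1/2$. In particular $C_1(F^\pm)\ge1/24$.

*The bias.* The operator $B_m$ does not raise degrees. On polynomials of degree at most $j$, it multiplies the coefficient of $x^j$ by

$$\lambda_m=\prod_{i=0}^{j-1}(1-i/m)$$

(see Cooper and Waldron (2000)). Put $\Lambda=\sum_kw_k\lambda_{m_k}$.

Among monic polynomials of degree $j$, the shifted Legendre one has the least norm, namely $\big[\sqrt{2j+1}\binom{2j}j\big]^{-1}\ge4^{-j}$. Hence

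$$\Big\|\sum_kw_kB_{m_k}g-g\Big\|\ge2^{-4s-1}|\Lambda-1|.$$

The bias is linear in $F$. So at least one $F\in\{F^+,F^-\}$ satisfies

$$\|\mathbb EF_n-F\|^2\ge cj^{-2s}(1-\Lambda)^2.$$

*The variance at this $F$.* For $m<j$ we have $\lambda_m=0$. For $m\ge j$ we have $\lambda_m^2\le e^{-j(j-1)/m}$, and Lemma 1 gives $C_1/v(m)\le\exp(Cm^{-1/2})$. Maximizing a quadratic in $m^{-1/2}$, we obtain

$$\frac{\lambda_m^2}{v(m)}\le\frac1{C_1}\exp\Big(\frac C{\sqrt m}-\frac{j(j-1)}m\Big)\le\frac{e^{C'/j^2}}{C_1},$$

with $C'=C'(s,M)$. Cauchy–Schwarz over the indices with $m_k\ge j$ now yields

$$\sum_kw_k^2v(m_k)\ge\frac{C_1}ne^{-C'/j^2}\Lambda^2.$$

For $x,z>0$ and every real $\Lambda$, we have $x\Lambda^2+z(1-\Lambda)^2\ge xz/(x+z)\ge x-x^2/z$. Adding the variance and the squared bias therefore gives

$$G_n(F)\le\frac C{nj^2}+\frac{Cj^{2s}}{n^2}.$$

It remains to take $j=\lceil n^{1/(2s+2)}\rceil$. ∎

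### 4.6 Proof of Theorem 3, part 2, and of Corollary 1

Consider the estimator (5) and $F\in\mathcal C(s,M)$. Here $c$ and $C$ depend only on $s$ and $M$, and not on $(L_i)$ or $(\ell_i)$. Let $I$ be the number of blocks completed at time $n$. Then $I=o(n)$ and, for large $n$, $|\sigma_n-n|\le CI$. In particular $\sigma_n\sim n$ and $\gamma_n=O(1/n)$.

*The bias.* Each moment $\mathbb E(S_x-x)^p$, $p\ge2$, is a polynomial in $x$ and $1/m$ that is divisible by $1/m$. Also $\mathbb E|S_x-x|^s\le Cm^{-s/2}$. Taylor's formula thus provides functions $g_h$, independent of $m$, with

$$D_mF=\sum_{h=1}^rm^{-h}g_h+\epsilon_m,\qquad\|\epsilon_m\|_\infty\le Cm^{-s/2}.$$

By (4), the terms $g_h$ cancel in the sum of $\omega_kD_{m_k}F$ over a complete block $i$. What remains has norm at most

$$C\big(L_i(L_i\ell_i)^{-s/2}+\ell_i^{-s/2}\big)\le2C\ell_i^{-s/2}.$$

By (3), the incomplete block contributes at most $C$. Hence

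$$\sigma_n\|\mathbb EF_n-F\|\le C+C\sum_{i\le I}\ell_i^{-s/2}.\tag{18}$$

*The variance.* Since $f\le1+M$, the constant $C_2$ is bounded away from $0$ on $\mathcal C(s,M)$. By Lemma 1, $v(m)\le C_1-cm^{-1/2}$ for large $m$. There are at most $r(I+1)$ corrective steps, all with bounded weights. Thus, for large $n$,

$$\sum_{k\le n}\omega_k^2v(m_k)\le nC_1-c\sum_{i\le I}\sqrt{L_i/\ell_i}+CI.$$

Since $\sigma_n^2/n\ge2\sigma_n-n\ge n-CI$, we obtain, uniformly on $\mathcal C(s,M)$ and for large $n$,

$$\sigma_n^2G_n(F)\ge c\sum_{i\le I}\sqrt{L_i/\ell_i}-CI-\sigma_n^2\|\mathbb EF_n-F\|^2.\tag{19}$$

*Theorem 3, part 2.* Take $\ell_i=\lceil i^{1/s}\rceil$ and $L_i=J\ell_i$, with an integer $J>\Omega_r$. By (18), the last term of (19) is at most $CI$. If $J=J(s,M)$ is large enough, then $\sigma_n^2G_n\ge I$ for large $n$. Since $n\asymp I^{1+1/s}$, the claim follows.

*Corollary 1, part 1.* The function $F$ belongs to some $\mathcal C(3,M)$. By (18), the last term of (19) is again $O(I)$, whereas the first has order $I^{13/12}$. Since $I\asymp n^{2/3}$, we get $\liminf n^{23/18}G_n>0$. Each block has exactly one negative stepsize.

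*Corollary 1, part 2.* Take $s=2$, $M=\|F''\|_\infty$, $\ell_i=\lceil\delta\sqrt i\,\rceil$ and $L_i=J\ell_i$, with $\delta>0$. For fixed $F$, (3) gives $\|\epsilon_m\|_\infty=o(1/m)$ with $g_1=b$. Block $i$ then contributes $o(1/\ell_i)$ to the bias sum, so the last term of (19) is $o(I)$.

For a large $J$ independent of $\delta$, we thus have $\sigma_n^2G_n\ge I$ eventually. Since $n\sim\frac23J\delta I^{3/2}$,

$$\liminf_{n\to\infty}R_n(F)\ge\frac1{K(F)}\Big(\frac3{2J\delta}\Big)^{2/3}.$$

This exceeds $\rho$ when $\delta$ is small. ∎

## 5 Conclusion

With nonrandom stepsizes in $[0,1]$ and nonrandom orders, the recursion (1) cannot retain more than the fraction $(3/4)^{2/3}$ of Vitale's gain, in the lower limit, at any non-uniform $C^2$ distribution function. Choosing the orders from past data does not change this outside a meagre set. Once nonrandom stepsizes may be negative, the same recursion can dominate Vitale's estimator, and with nonrandom orders its best guaranteed gain on a $C^s$ ball has exact order $n^{-(s+2)/(s+1)}$.

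For $s>2$, this order lies strictly between Vitale's $n^{-4/3}$ and the order $n^{-2s/(2s-1)}$ known for unrestricted estimators on Sobolev classes of smoothness $s$ (Golubev and Levit (1996)). The exact constant in Theorem 3 is left open. Random stepsizes, and orders that depend on the current observation, are not covered by these bounds.

## References

Babu, G. J., Canty, A. J. and Chaubey, Y. P. (2002), 'Application of Bernstein polynomials for smooth estimation of a distribution and density function', *Journal of Statistical Planning and Inference*, **105**, 377–392.

Butzer, P. L. (1953), 'Linear combinations of Bernstein polynomials', *Canadian Journal of Mathematics*, **5**, 559–567.

Cooper, S. and Waldron, S. (2000), 'The eigenstructure of the Bernstein operator', *Journal of Approximation Theory*, **105**, 133–165.

Gill, R. D. and Levit, B. Y. (1995), 'Applications of the van Trees inequality: a Bayesian Cramér–Rao bound', *Bernoulli*, **1**, 59–79.

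Golubev, G. K. and Levit, B. Y. (1996), 'On the second order minimax estimation of distribution functions', *Mathematical Methods of Statistics*, **5**, 1–31.

Hall, P. and Patil, P. (1994), 'On the efficiency of on-line density estimators', *IEEE Transactions on Information Theory*, **40**, 1504–1512.

Jmaei, A. and Slaoui, Y. (n.d.), 'Recursive kernel distribution estimators defined by stochastic approximation method using Bernstein polynomials', Université de Poitiers.

Jmaei, A., Slaoui, Y. and Dellagi, W. (2017), 'Recursive distribution estimator defined by stochastic approximation method using Bernstein polynomials', *Journal of Nonparametric Statistics*, **29**, 792–805.

Leblanc, A. (2010), 'A bias-reduced approach to density estimation using Bernstein polynomials', *Journal of Nonparametric Statistics*, **22**, 459–475.

Leblanc, A. (2012), 'On estimating distribution functions using Bernstein polynomials', *Annals of the Institute of Statistical Mathematics*, **64**, 919–943.

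Lorentz, G. G. (1986), *Bernstein Polynomials*, 2nd edition, Chelsea, New York.

Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009), 'The stochastic approximation method for the estimation of a multivariate probability density', *Journal of Statistical Planning and Inference*, **139**, 2459–2478.

Ouimet, F. (2021), 'Asymptotic properties of Bernstein estimators on the simplex', *Journal of Multivariate Analysis*, **185**, 104784.

Pinelis, I. (1994), 'Optimum bounds for the distributions of martingales in Banach spaces', *Annals of Probability*, **22**, 1679–1706.

Robbins, H. and Monro, S. (1951), 'A stochastic approximation method', *Annals of Mathematical Statistics*, **22**, 400–407.

Slaoui, Y. and Jmaei, A. (2019), 'Recursive density estimators based on Robbins-Monro's scheme and using Bernstein polynomials', arXiv:1904.06675.

Vitale, R. A. (1975), 'A Bernstein polynomial approach to density function estimation', *Statistical Inference and Related Topics*, **2**, 87–99.
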